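\documentclass[runningheads,a4paper]{llncs}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amssymb,amsmath}

\newcounter{stmt}
\spnewtheorem{defn}[stmt]{Definition}{\bfseries}{\upshape}
\spnewtheorem{thm}[stmt]{Theorem}{\bfseries}{\upshape}
\spnewtheorem{lem}[stmt]{Lemma}{\bfseries}{\upshape}
\spnewtheorem{expl}[stmt]{Example}{\bfseries}{\upshape}

\newcommand{\n}{{\sim}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BLx}{BL$_{\triangle\sim}$}
\newcommand{\Taut}{\mathrm{Taut}}
\newcommand{\Aff}{\mathsf{Aff}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\st}{\mathrm{st}}

\begin{document}
\mainmatter

\title{A non-finite-axiomatisability theorem for affine ordinal sums
in extended fuzzy logic BL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A non-finite-axiomatisability theorem for affine ordinal sums}
\institute{}
\maketitle

\begin{abstract}
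This paper studies the logic of the models built by Ku\l acka's tableau calculus for \BLx, the fuzzy logic BL with the Baaz connective and the negation $1-x$. These models are finite ordinal sums of affinely rescaled \L ukasiewicz and Product components, and they validate more formulas than \BLx{} proves. We show that their common tautologies form a decidable set which has no Hilbert axiomatisation with a bounded number of atoms per axiom or rule, and so no finite one. The same holds for associative copulas and for $k$-Lipschitz t-norms with a fixed rational $k\geq 1$. The negative part extends to every class of t-norms that contains the finite affine sums and has a common Lipschitz constant. In contrast, the affine sums without Product components are axiomatised by adding two schemata to \BLx, and the class of all Lipschitz t-norms needs no further axiom.
\end{abstract}

\section{Introduction}
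In classical propositional logic, the formulas for which a tableau finds no countermodel are exactly those derivable from a few axiom schemata. The same is true of the basic fuzzy logic BL, whose models are given by continuous t-norms. Ku\l acka \cite{Kulacka} introduced a tableau calculus for set-satisfiability in the extension \BLx{} of BL. We ask which Hilbert calculus matches its models. To state the question precisely, we first recall the semantics.

Formulas are built from atoms and $\bar 0,\bar 1$ with the connectives $\&,\rightarrow,\wedge,\vee,\triangle,\sim$. Given a continuous t-norm $\star$, the connectives are interpreted on $[0,1]$ by $\star$, its residuum $\Rightarrow$, $\min$, $\max$, the characteristic function $\Delta$ of $\{1\}$, and $1-x$. For a class $\mathsf C$ of continuous t-norms, $\Taut(\mathsf C)$ is the set of formulas that take the value 1 for every $\star\in\mathsf C$ and every assignment. These are the formulas that are not $[0,1)$-satisfiable in $\mathsf C$. For the class of all continuous t-norms, this set is axiomatised by the finite calculus \BLx{} of Flaminio and Marchioni \cite{FM}.

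The t-norms built in \cite{Kulacka} are ordinal sums of finitely many components of the two forms
\begin{equation}\label{comp}
x\star y=\max\{a,x+y-b\},\qquad x\star y=a+\frac{(x-a)(y-a)}{b-a}\qquad(x,y\in[a,b]),
\end{equation}
called \L ukasiewicz and Product components. We call such t-norms \textit{affine sums} and denote their class by $\Aff$. Theorem 4 of \cite{Kulacka} states that every continuous t-norm is a countable sum of components (\ref{comp}). This is true only up to isomorphism, and an isomorphism need not commute with $1-x$. As a result $\Taut(\Aff)$ is strictly larger than the set of theorems of \BLx{} (example \ref{ex}). Can the difference be made up by finitely many axioms?

The main result, theorem \ref{main}, says that it cannot. For $k\geq 1$, let $\Lip_k$ be the class of t-norms with $|x\star z-y\star z|\leq k|x-y|$ for all $x,y,z$. The class $\Lip_1$ consists of the associative copulas (see \cite{KMP}) and contains $\Aff$. We prove that if $\Aff\subseteq\mathsf C\subseteq\Lip_k$ for some $k$, then every Hilbert calculus for $\Taut(\mathsf C)$ has axioms or rules with arbitrarily many atoms. Neither inclusion can be dropped. The affine sums without Product components have a finitely axiomatisable logic (theorem \ref{luk}), and so does the union of all $\Lip_k$ (theorem \ref{lip}). All our statements concern classes of t-norms, and none depends on the details of the tableau rules.

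There is much earlier work on axiomatising t-norms. In the language of BL, the logic of any continuous t-norm, and of any class of them, is finitely axiomatisable (see \cite{EGM04}, \cite{Hanikova}). So is the logic of the product t-norm with $1-x$ (see \cite{EGM01}). Other involutions give continuum many logics (see \cite{CKMN}, \cite{HS}), so some of these are not finitely axiomatisable, but counting says nothing about a given class. Copulas as conjunctions that need not be associative are studied in \cite{HM}. Our theorem adds to this picture in three ways: (1) it applies to explicit classes with decidable logics, (2) it covers a whole interval of classes, (3) it also excludes infinite axiomatisations in finitely many variables.

The plan of the proof, a bad algebra whose subalgebras with few generators are good, comes from the work of Monk and J\'onsson on relation algebras \cite{Monk}, \cite{Jonsson}. Our formulas resemble the cancellation conditions of measurement theory \cite{SS}, and a related result for ordered rings is due to Isbell \cite{Isbell}.

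The rest of the paper is arranged as follows. Section 2 states the decomposition theorem in the form we need. Section 3 defines formulas that are valid for $k$-Lipschitz t-norms, and section 4 gives an example. Section 5 proves the main result and section 6 the positive results. The last section lists some open questions.

\section{Decomposition theorem}
In this section we collect the known results that we will use. All ordered groups are abelian and totally ordered.

\begin{defn}
A \textit{chain} is a totally ordered BL-algebra $(A,\star,\Rightarrow,\bot,\top)$ together with an order-reversing involution $\sim$ and the operation $\Delta$ given by $\Delta\top=\top$ and $\Delta x=\bot$ for $x<\top$. A formula is \textit{valid} in a chain if it always takes the value $\top$. We write $x^i$ for the $\star$-product of $i$ copies of $x$.
\end{defn}

Every extension of \BLx{} by axiom schemata is complete with respect to the chains in which these schemata are valid (see \cite{FM}, \cite{Handbook}). The formula $\triangle(\varphi\rightarrow\psi)$ has the value $\top$ if $\varphi\leq\psi$, and $\bot$ otherwise. So every Boolean combination of equations and inequalities between formulas is expressed by a two-valued formula with the same atoms. We will describe such formulas in words.

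\begin{thm}\label{dec}(Decomposition theorem \cite{AM}, \cite{Handbook}, \cite{KMP}, \cite{MS})
\begin{enumerate}
\item In every chain, $A-\{\top\}$ is partitioned into convex sets, called \textit{blocks}. If $x<y$ are not in a common block, then $x\star y=(y\Rightarrow x)=x$. Each block $B$ has a \textit{generator} $f=f_B$, an order-reversing bijection from $B$ onto an initial segment of the strictly positive elements of an ordered group $G_B$. For $x,y\in B$,
\[
x\star y=\begin{cases}f^{-1}(f(x)+f(y))&\text{if this is defined,}\\ \min B&\text{otherwise,}\end{cases}
\qquad y\Rightarrow x=f^{-1}(f(x)-f(y))\ \text{ if }x<y.
\]
\item For a continuous t-norm, a block with more than one point has the form $[a,b)$ or $(a,b)$. It has a continuous real-valued generator with limit $0$ at $b$, and we put $f(b)=0$. Conversely, any finite family of disjoint intervals $[a,b)\subseteq[0,1]$ with such generators defines a continuous t-norm whose other blocks are singletons.
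\end{enumerate}
\end{thm}

\noindent Part 1 combines the decomposition of a BL-chain into Wajsberg hoops with the group representation of totally ordered Wajsberg hoops. It implies that $x<y$ lie in a common block iff $x<(y\Rightarrow x)$, so this relation is expressed by a formula. A \L ukasiewicz component in (\ref{comp}) gives the block $[a,b)$ with generator $b-x$.

\section{Cycle formulas}
A generator measures the intervals inside a block. The negation lets us measure the same intervals again in the block containing their mirror images. In this section we show that a Lipschitz condition relates the two measurements.

\begin{lem}\label{slope}
Let $\star\in\Lip_k$, let $B$ be a block with upper end $b$ and generator $f$, and let $x<y\leq z<t$ belong to $B\cup\{b\}$. Then
\[
\frac{y-x}{f(x)-f(y)}\leq k\,\frac{t-z}{f(z)-f(t)}.
\]
\end{lem}
\begin{proof}
Let $l\geq1$ be an integer and $\delta=(f(z)-f(t))/l$. Cut $[z,t]$ into $l$ intervals on each of which $f$ drops by $\delta$. One of them, $[c,d]$, has length at most $(t-z)/l$. Cut $[x,y]$ into $\lceil (f(x)-f(y))/\delta\rceil$ intervals on each of which $f$ drops by at most $\delta$, and let $[c',d']$ be one of these. Choose $e\in B$ with $f(e)=f(d')-f(d)$, and $c''\in[c,d]$ with $f(c'')-f(d)=f(c')-f(d')$. Then $d\star e=d'$ and $c''\star e=c'$, so $d'-c'\leq k(t-z)/l$. Hence
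\[
y-x\leq\left\lceil l\,\frac{f(x)-f(y)}{f(z)-f(t)}\right\rceil\frac{k(t-z)}{l},
\]
and we let $l$ tend to infinity.\qed
\end{proof}

\begin{defn}
A \textit{step} in a chain is a triple $x<y<z$ such that $x,z$ lie in a common block and $\n x,\n z$ lie in a common block. It \textit{leads}
\[
\text{from the pair }(y\Rightarrow x,\ z\Rightarrow y)\quad\text{to the pair }(\n x\Rightarrow\n y,\ \n y\Rightarrow\n z).
\]
A \textit{path} is a finite sequence of steps, each leading to the pair from which the next one leads. For positive integers $r,N$, the \textit{cycle formula} $\Phi_{r,N}$ has $3r$ atoms, grouped into $r$ triples. It says: if the triples form a path from a pair $(u,v)$ to a pair $(u,w)$ with the same first entry, then $w^N<v$.
\end{defn}

\begin{lem}\label{valid}
If $N>k^{2r}$, then $\Phi_{r,N}\in\Taut(\Lip_k)$.
\end{lem}
\begin{proof}
Let $\star\in\Lip_k$. For $u,v$ in a block $B$ with more than one point, put $\rho(u,v)=f_B(v)/f_B(u)$. Consider a step $x<y<z$. Let $f$ and $g$ be the generators of the blocks of $y$ and $\n y$. Lemma \ref{slope}, applied once in each block, gives
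\[
\frac{f(y)-f(z)}{f(x)-f(y)}\leq k\,\frac{z-y}{y-x}\leq k^2\,\frac{g(\n z)-g(\n y)}{g(\n y)-g(\n x)}.
\]
The first and last fractions are the values of $\rho$ before and after the step. So a path of $r$ steps from $(u,v)$ to $(u,w)$ gives $\rho(u,v)\leq k^{2r}\rho(u,w)$. The points $u,v,w$ lie in one block $B$, and therefore $f_B(v)<Nf_B(w)$. Moreover $v$ is not the least element of $B$, because it is greater than the first entry of the first step. Either $f_B(w^N)=Nf_B(w)$ or $w^N=\min B$, and in both cases $w^N<v$.\qed
\end{proof}

\section{Example}
The following example shows that formulas detect Lipschitz constants.

\begin{expl}\label{ex}
For positive integers $i,j$, let $\psi_{i,j}$ say that $q^i=\n(q^i)$ and $q^{i+j}=\bar0$. We claim that $\psi_{i,j}$ is $\{1\}$-satisfiable in $\Lip_k$ iff $i\leq kj$.

Suppose that it has the value 1 for some $\star\in\Lip_k$. The block of $q$ contains $0$ and $\frac12$, so it has the form $[0,b)$. Its generator satisfies $f(\frac12)=if(q)$ and $f(0)\leq(i+j)f(q)$. Lemma \ref{slope} for the points $0,\frac12,\frac12,b$ gives $f(\frac12)\leq k(f(0)-f(\frac12))$, and so $i\leq kj$.

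Conversely, take the t-norm with the single block $[0,1)$ whose generator is linear on both halves of $[0,1]$, with $f(0)=i+j$ and $f(\frac12)=i$. Then $q=f^{-1}(1)$ satisfies $\psi_{i,j}$. Each map $x\mapsto x\star y$ is piecewise linear with slopes among $0$, $1$ and $i/j$, so $\star\in\Lip_k$ if $i\leq kj$.
\end{expl}

Thus $\n\psi_{2,1}$ belongs to $\Taut(\Aff)$ but is not provable in \BLx. It also follows that the sets $\Taut(\Lip_k)$, $k\geq 1$, are pairwise distinct.

\section{Non-finite axiomatisability}
In this section we build chains that refute a cycle formula and validate all members of $\Taut(\Aff)$ with few atoms. Two Product components are joined by a long sequence of \L ukasiewicz components, each overlapping the mirror image of the next. The two multiplications are made incompatible, but they can be compared only by using an atom at every link of the sequence.

Let $F=\mathbb Q((\eps))$ be the field of formal Laurent series, ordered so that $\eps$ is a positive infinitesimal. We write $\st(x)$ for the constant coefficient of $x$, and $O(\eps^i)$ for a series with no terms of degree less than $i$.

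\begin{defn}\label{chain}
Let $n,N$ be positive integers and $H=3n+5$. The chain $\mathcal A_n$ has the interval $[-H,H]$ of $F$ as its domain, and $\n x=-x$. It is the ordinal sum of the \L ukasiewicz components on
\[
M_j=[-3j-2,\,-3j]\quad(0\leq j\leq n+1),\qquad L_j=[3j+1,\,3j+3+\eps]\quad(0\leq j\leq n),
\]
and the Product components on $P=[0,1]$ and $Q=[3n+4,3n+5]$, all given by (\ref{comp}).

Let $\theta:F\rightarrow F$ divide the coefficient of $\eps^4$ by $2N$ and leave the other coefficients unchanged. The chain $\mathcal A_{n,N}$ differs from $\mathcal A_n$ only for $x,y\in Q$, where the two operations are replaced by $\theta^{-1}(\theta x\star\theta y)$ and $\theta^{-1}(\theta x\Rightarrow\theta y)$.
\end{defn}

\noindent In $\mathcal A_n$, for $x<y$ in a component $[a,b]$, the value of $y\Rightarrow x$ is $b-(y-x)$ in the \L ukasiewicz case and $a+(x-a)/(y-a)$ in the Product case.

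If $\eps$ is replaced by a real number in $(0,1)$, the definition of $\mathcal A_n$ gives an affine sum with the negation $1-x$, rescaled to $[-H,H]$. The chain axioms, and the validity of a given formula for all $0<\eps<1$, are universal sentences about ordered fields. If true in $\mathbb R$, such a sentence holds in the real closure of $F$ by \cite{Tarski}, and hence in $F$. So $\mathcal A_n$ is a chain in which all of $\Taut(\Aff)$ is valid.

The map $\theta$ is an automorphism of the ordered additive group of $F$. It preserves $\st$ and fixes the endpoints of all components. So it maps each component onto itself, commutes with $\sim$, and preserves the operations of each \L ukasiewicz component. The map that equals $\theta$ on $Q$ and the identity elsewhere is an isomorphism from the BL-reduct of $\mathcal A_{n,N}$ to that of $\mathcal A_n$. Thus $\mathcal A_{n,N}$ is also a chain.

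\begin{lem}\label{local}
Every formula in $\Taut(\Aff)$ with fewer than $n$ atoms is valid in $\mathcal A_{n,N}$.
\end{lem}
\begin{proof}
The sets $D_j=\{x: 3j<|\st(x)|<3j+3\}$, $1\leq j\leq n$, are pairwise disjoint. So the values of fewer than $n$ atoms lie in $E=[-H,H]-D_j$ for some $j$. It suffices to show that $E$ is a subalgebra of $\mathcal A_{n,N}$ that embeds into $\mathcal A_n$.

The set $E$ consists of three convex pieces: the middle one, where $|\st(x)|\leq 3j$, and two outer ones, where $|\st(x)|\geq 3j+3$. The only components that meet $D_j$ are $M_j$ and $L_j$. In each of these two, the points of $E$ are those infinitely close to the upper end $b$. If $x\leq y$ are such points, then so are $x+y-b$ and $b-(y-x)$. For two points that are not in a common component, $\star$ and $\Rightarrow$ return one of the arguments or $H$. Since $E$ is symmetric and contains $\pm H$, it is a subalgebra. We also see that the intersection of $E$ with any component lies in a single piece.

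Let $\eta$ be the identity on the middle piece and $\theta$ on the outer pieces. Then $\eta$ is strictly increasing, fixes $\pm H$ and commutes with $\sim$. For each component $C$ we have $\eta x\in C$ iff $x\in C$. So it remains to check that $\eta$ preserves the operations inside each component. For a \L ukasiewicz component, both the identity and $\theta$ do so. The component $P$ lies in the middle piece, and its operations are the same in both chains. The component $Q$ lies in an outer piece, and there $\theta$ carries the operations of $\mathcal A_{n,N}$ to those of $\mathcal A_n$ by definition \ref{chain}.\qed
\end{proof}

\begin{lem}\label{fail}
The formula $\Phi_{4n+8,N}$ is not valid in $\mathcal A_{n,N}$.
\end{lem}
\begin{proof}
For a \L ukasiewicz component $C$ with upper end $b$, we write $\langle p,q\rangle_C$ for the pair $(b-p,b-q)$. We use two kinds of moves.

(1) Let $C,C'$ be neighbours, in either order, in the list
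\[
M_0,\ L_0,\ M_1,\ L_1,\ \dots,\ L_n,\ M_{n+1}.
\]
Then $C\cap(-C')$ is an interval of length $1$ or $\eps$. Let $y$ be its midpoint, and let $p,q>0$ be $O(\eps^2)$. In both chains, $(y-p,\,y,\,y+q)$ is a step from $\langle p,q\rangle_C$ to $\langle p,q\rangle_{C'}$.

(2) Let $[a,a+1]$ be $P$ or $Q$. Its mirror image is contained in $C=M_0$ or $C=M_{n+1}$, respectively. Let $p,q,t,\lambda>0$ with $q<t$, and put $\kappa=(t+p)/(t-q)$. Suppose that $t+p<1$ and $\lambda t\kappa<1$. In $\mathcal A_n$, the triple $(-a-t-p,\,-a-t,\,-a-t+q)$ is a step from $\langle p,q\rangle_C$ to
\[
\Bigl(a+\frac{t}{t+p},\ a+\frac{t-q}{t}\Bigr).
\]
The triple $(a+\lambda t,\ a+\lambda(t+p),\ a+\lambda t\kappa)$ is a step from this pair to $\langle\lambda p,\lambda\kappa q\rangle_C$.

We now build a path in $\mathcal A_{n,N}$ from $\langle\eps^2,\eps^3\rangle_{M_0}$. Move (2) at $P$, with $t=\frac12$ and $\lambda=\eps$, does not involve $Q$. It leads to $\langle\eps^3,q_1\rangle_{M_0}$, where $q_1=\eps^4+O(\eps^5)$. Then $2n+2$ moves (1) lead to $\langle\eps^3,q_1\rangle_{M_{n+1}}$.

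We have $\theta q_1=\eps^4/(2N)+O(\eps^5)$. In $\mathcal A_n$, apply move (2) at $Q$ to $\langle\eps^3,\theta q_1\rangle_{M_{n+1}}$, with $t=\eps^2$ and $\lambda=\eps^{-1}$. Here $\kappa=1+O(\eps)$, so the side conditions hold. We reach $\langle\eps^2,q_2\rangle_{M_{n+1}}$, where $q_2=\eps^3/(2N)+O(\eps^4)$. The map $\theta^{-1}$ commutes with $\sim$, and on $M_{n+1}$ and $Q$ it carries the operations of $\mathcal A_n$ to those of $\mathcal A_{n,N}$. So it turns these two steps into two steps of $\mathcal A_{n,N}$ from $\langle\eps^3,q_1\rangle_{M_{n+1}}$ to $\langle\eps^2,q_3\rangle_{M_{n+1}}$, where
\[
q_3=\theta^{-1}q_2=\frac{\eps^3}{2N}+O(\eps^4).
\]
Finally, $2n+2$ moves (1) lead to $\langle\eps^2,q_3\rangle_{M_0}$.

The path has $4n+8$ steps. It leads from $(u,v)=(-\eps^2,-\eps^3)$ to $(u,w)=(-\eps^2,-q_3)$. But $w^N=-Nq_3=-\frac12\eps^3+O(\eps^4)>v$.\qed
\end{proof}

\begin{defn}
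A \textit{Hilbert calculus} is a possibly infinite set of rules $\gamma_1,\dots,\gamma_s/\varphi$ with $s\geq0$, which may be used in all their substitution instances. Rules with $s=0$ are axioms. The calculus has \textit{bounded width} if there is $m$ such that each rule contains at most $m$ distinct atoms.
\end{defn}

\begin{thm}\label{main}
Let $k\geq1$ and $\Aff\subseteq\mathsf C\subseteq\Lip_k$. Then $\Taut(\mathsf C)$ is not the set of theorems of any Hilbert calculus of bounded width. In particular, it is not finitely axiomatisable.
\end{thm}
\begin{proof}
Suppose that there is such a calculus, with the bound $m$. Put $n=m+1$ and $r=4n+8$, and choose an integer $N>k^{2r}$. By lemma \ref{valid}, $\Phi_{r,N}$ has a derivation. We show that every rule $\gamma_1,\dots,\gamma_s/\varphi$ used in it preserves the value $\top$ in $\mathcal A_{n,N}$. This contradicts lemma \ref{fail}.

Some substitution turns all the $\gamma_i$ into theorems. Evaluating these instances with all atoms equal to 0, we obtain constants $c_p\in\{\bar0,\bar1\}$ such that the assignment $p\mapsto c_p$ gives each $\gamma_i$ the value 1, whatever the t-norm. Let $\chi=\triangle(\gamma_1\wedge\dots\wedge\gamma_s)$, or $\chi=\bar 1$ if $s=0$. We use L\"owenheim's substitution, as is usual in discriminator varieties \cite{Burris}:
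\[
\sigma(p)=(\chi\wedge p)\vee(\n\chi\wedge c_p).
\]
Where $\chi$ has the value 1, $\sigma$ changes no values. Elsewhere it gives each $p$ the value of $c_p$. So all $\sigma(\gamma_i)$ belong to $\Taut(\mathsf C)$, and by the rule so does $\sigma(\varphi)$. It follows that $\chi\rightarrow\varphi$ belongs to $\Taut(\mathsf C)\subseteq\Taut(\Aff)$. This formula has at most $m$ atoms, so it is valid in $\mathcal A_{n,N}$ by lemma \ref{local}.\qed
\end{proof}

\section{Finite axiomatisability}
In this section we show that theorem \ref{main} fails if either inclusion is dropped, and that it is not caused by undecidability. We first explain how to copy a finite part of a chain into $[0,1]$.

Suppose that an evaluation in a chain refutes a formula $\varphi$. Let $S$ consist of $\bot$, $\top$, the values of the subformulas of $\varphi$, and their images under $\sim$. We call a block \textit{active} if it contains at least two points of $S$.

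\begin{lem}\label{copy}
Let $\pi:S\rightarrow[0,1]$ be strictly increasing, with $\pi(\top)=1$ and $\pi(\n s)=1-\pi(s)$. For each active block $B$, let $\alpha_B=\pi(\min(S\cap B))$, and let $g_B$ be a continuous strictly decreasing function on an interval $[\alpha_B,\beta_B]$ with $g_B(\beta_B)=0$. Suppose that
\begin{enumerate}
\item $\pi(s)<\beta_B\leq\pi(z)$ whenever $s\in S\cap B$ and $z\in S$ lies above $B$,
\item $g_B(\pi x)+g_B(\pi y)-g_B(\pi z)$ has the same sign as $f_B(x)+f_B(y)-f_B(z)$ for all $x,y,z\in S\cap B$.
\end{enumerate}
Then the t-norm with the blocks $[\alpha_B,\beta_B)$ and the generators $g_B$ refutes $\varphi$.
\end{lem}
\begin{proof}
It suffices that $\pi$ preserves each operation whose arguments and result lie in $S$. By condition 1, the intervals $[\alpha_B,\beta_B)$ are disjoint, and two distinct points of $S$ share a block iff their images do. This settles distinct arguments that are not in a common block. If $s\in S$ is in no active block, then $s\star s\in S$ forces $s\star s=s$, and $\pi(s)$ is idempotent. Now let $x,y,z\in S$ lie in an active block $B$. The equation $x\star y=z$ means that $f_B(x)+f_B(y)=f_B(z)$, or that $z=\min B$ and $f_B(x)+f_B(y)>f_B(z)$. For $x<y$, the equation $(y\Rightarrow x)=z$ means that $f_B(y)+f_B(z)=f_B(x)$. All these cases are preserved by condition 2.\qed
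\end{proof}

\begin{thm}\label{lip}
The set $\Taut(\bigcup_k\Lip_k)$ is the set of theorems of \BLx. The set $\Taut(\Aff)$ is decidable, and so is $\Taut(\Lip_k)$ for each rational $k\geq1$.
\end{thm}
\begin{proof}
Suppose that a continuous t-norm $\star$ refutes $\varphi$. We apply lemma \ref{copy}, taking for $\pi$ the identity, for $\beta_B$ the upper end of $B$, and for $g_B$ the piecewise linear interpolation of $f_B$ at the points of $(S\cap B)\cup\{\beta_B\}$. Let $\star'$ be the resulting t-norm. Let $c_1,c_2,\dots$ be the absolute values of the slopes of $g_B$, from left to right. Each map $x\mapsto x\star'y$ is continuous and piecewise linear. Its slopes are $0$, $1$, or quotients $c_j/c_i$ with $i\leq j$ taken from one block. So $\star'$ is Lipschitz, and the first statement follows from \cite{FM}.

If $\star\in\Lip_k$, then $c_j/c_i\leq k$ for $i\leq j$ by lemma \ref{slope}, and so $\star'\in\Lip_k$. The generators of $\star'$ have at most $|S|$ linear pieces in total, and $|S|$ is bounded in terms of $\varphi$. Thus, for rational $k$, the condition $\varphi\notin\Taut(\Lip_k)$ is expressed by a sentence about the real field that can be computed from $\varphi$. The same holds for $\Aff$, since components containing no point of $S$ may be deleted. Such sentences are decidable by \cite{Tarski}.\qed
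\end{proof}

\begin{thm}\label{luk}
The tautologies of the class of affine sums without Product components are the theorems of \BLx{} extended by the following two schemata.
\begin{description}
\item[\L1.] If $x<y$ and $z<t$, the points $x,y,z,t$ lie in one block, the points $\n x,\n y,\n z,\n t$ lie in one block, and $(y\Rightarrow x)=(t\Rightarrow z)$, then $(\n x\Rightarrow\n y)=(\n z\Rightarrow\n t)$.
\item[\L2.] If $x<y<z$ and $(y\Rightarrow x)=y$, the points $y,z$ are not in a common block, and $\n x,\n z$ are in a common block, then $(\n y\Rightarrow\n z)\leq(\n x\Rightarrow\n y)$.
\end{description}
\end{thm}
\begin{proof}
In a block $[a,b)$ of such a sum, $(y\Rightarrow x)=b-(y-x)$ for $x<y$. So \L1 is valid. The hypotheses of \L2 give $y-x=b-y\leq z-y$, so \L2 is valid too.

Conversely, suppose that $\varphi$ is not derivable. Then it is refuted in a chain that satisfies \L1 and \L2. Let $S$ be as above, and let $B,M$ range over the active blocks, possibly with $B=M$. In (1) and (2) below we embed their groups into a single ordered group. In (3) and (4) we use this group to position the points of $S$.

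(1) Suppose that $X=B\cap\n M$ is non-empty. We define an order embedding $j_{BM}$ of a subgroup of $G_B$ into $G_M$. If $X$ has at least two points, put
\[
j_{BM}(f_B(x)-f_B(y))=f_M(\n y)-f_M(\n x)\qquad(x\leq y\text{ in }X).
\]
This is well defined by \L1, and it sends positive elements to positive elements. Any $d$ with $0\leq d\leq f_B(x)-f_B(y)$ equals $f_B(x)-f_B(y')$ for some $y'\in[x,y]\subseteq X$. So the domain $D$ of the map is an initial segment of the non-negative elements of $G_B$, and the map is additive on sums that stay in $D$. Two decompositions of an element into summands from $D$ have a common refinement, obtained by merging their partial sums. Hence the map extends to an order embedding of the subgroup generated by $D$.

If $X=\{y\}$ with $y=\max B$ and $\n y=\max M$, we define $j_{BM}$ on the cyclic group generated by $f_B(y)$ by sending $f_B(y)$ to $f_M(\n y)$. In the remaining case its domain is $\{0\}$. In every case $j_{MB}=j_{BM}^{-1}$.

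(2) Form a bipartite graph with the sets $B$ on one side and the sets $\n M$ on the other, joining two sets if they intersect. We show that it is a forest. Its edges correspond to the pairwise disjoint convex sets $B\cap\n M$, so they are linearly ordered. By convexity, the edges at any vertex are consecutive in this order. Suppose that $e$ is the least edge of a cycle and that $e'<e''$ are its two neighbours in the cycle. Then $e'$ is incident with the vertex shared by $e$ and $e''$. So $e'$ has the same two vertices as $e$, which is impossible.

Ordered abelian groups have the amalgamation property, by quantifier elimination for their non-trivial divisible extensions (see \cite{Marker}). Adding the vertices of the forest one at a time, we obtain a non-trivial ordered group $\Gamma$ and order embeddings $h_B,h'_B:G_B\rightarrow\Gamma$ such that $h_B=h'_M\circ j_{BM}$ on the domain of $j_{BM}$. These conditions still hold if the families $h$ and $h'$ are interchanged. Put
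\begin{align*}
\lambda_B(x,y)&=h_B(f_B(x)-f_B(y))&&(x\leq y\text{ in }B),\\
\mu_M(x,y)&=h'_M(f_M(\n y)-f_M(\n x))&&(x\leq y\text{ in }\n M).
\end{align*}
The two quantities are equal whenever both are defined.

(3) \textit{Claim.} If $y\in X=B\cap\n M$ and $z\in\n M$ lies above $B$, then $h_Bf_B(y)\leq\mu_M(y,z)$.

\noindent\textit{Proof of the claim.} Since $\n M$ is convex, $X$ is a final segment of $B$. Suppose first that $X=\{y\}$. Then $y=\max B$. As $B$ has another point, convexity also gives $y=\min\n M$, that is, $\n y=\max M$. So $f_M(\n y)$ is the least positive element of $G_M$, and $h_Bf_B(y)=h'_Mf_M(\n y)\leq\mu_M(y,z)$.

Now suppose that $X$ contains points $x_0<y_0$. Since $\lambda_B=\mu_M$ on $X$, the difference $\mu_M(y,z)-h_Bf_B(y)$ does not depend on $y\in X$, so we may choose $y$. Let $c$ be the smaller of $f_B(y_0)$ and $f_B(x_0)-f_B(y_0)$. Then $0<2c\leq f_B(x_0)$, so there are $x<y$ in $X$ with $f_B(x)=2c$ and $f_B(y)=c$. We have $(y\Rightarrow x)=y$, and \L2 gives
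\[
\mu_M(y,z)\geq\mu_M(x,y)=\lambda_B(x,y)=h_Bf_B(y).
\]
This proves the claim.

(4) Choose a positive $d\in\Gamma$ greater than all $h_Bf_B(s)$ and $h'_Bf_B(s)$ with $s\in S\cap B$. Define $\pi_0:S\rightarrow\Gamma$ by $\pi_0(\bot)=0$ and the following increments. For consecutive points $y<z$ of $S$, let $\pi_0(z)-\pi_0(y)$ be $\lambda_B(y,z)$ or $\mu_M(y,z)$ if one of these is defined, and $d$ otherwise. Then $\pi_0$ is strictly increasing, and $\pi_0+h_Bf_B$ is constant on $S\cap B$. Let $y$ be the last point of $S\cap B$ and $z$ the next point of $S$. By the claim or by the choice of $d$, this constant is at most $\pi_0(z)$.

Interchanging $h$ and $h'$ in the construction gives the function $s\mapsto-\pi_0(\n s)$, up to an additive constant. So this function has the same properties with $h'_B$ in place of $h_B$. Put $\pi(s)=\pi_0(s)-\pi_0(\n s)$. Then $\pi$ is strictly increasing, $\pi(\n s)=-\pi(s)$, and there are $\beta_B\in\Gamma$ such that
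\[
\beta_B-\pi(s)=(h_B+h'_B)f_B(s)\quad(s\in S\cap B),\qquad\beta_B\leq\pi(z)\quad(z\in S\text{ above }B).
\]
Since $h_B+h'_B$ is an order embedding, conditions 1 and 2 of lemma \ref{copy} hold in $\Gamma$ for $g_B(x)=\beta_B-x$. Together with the monotonicity of $\pi$ and the equations $\pi(\n s)=-\pi(s)$, they form a finite system of homogeneous linear equations and inequalities in the $\pi(s)$ and $\beta_B$, with integer coefficients. By the same quantifier elimination, the system has a real solution. We rescale it affinely so that $\pi(\bot)=0$ and $\pi(\top)=1$. Lemma \ref{copy} now gives a sum of \L ukasiewicz components that refutes $\varphi$.\qed
\end{proof}

\section{Conclusion and further research}
We have shown that the logic of the models of Ku\l acka's calculus is decidable and has no Hilbert calculus of bounded width. Enlarging the class of models does not produce such a calculus as long as the Lipschitz constants stay bounded. Removing the Product components does, and two schemata are then enough.

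The chains of section 5 use two Product components and an unbounded number of \L ukasiewicz components. We do not know whether the logic is finitely axiomatisable for affine sums with at most one Product component, with Product components only, or with a fixed number of components. It would also be interesting to know whether finitely many schemata, together with conditions on cycles of steps, axiomatise $\Taut(\Aff)$.

\end{document}
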